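# The Modality Gap of the Full Contrastive Loss: Cones, Arbitrary Subspaces and a Critical Principal Angle

Claude

*Autonomous unpublished manuscript*

## Abstract

Image and text representations learned by multimodal contrastive learning (MCL) stay apart, a phenomenon known as the modality gap. The main theorem of Yi, Douady and Chen (2026) states that, for von Mises–Fisher (vMF) representations on two hyperplanes, the optimal gap is the angle between the hyperplanes. That theorem concerns the loss of a single pair, and we observe that it fails as stated. We ask two questions: (1) What is the gap at the optimum of the full loss? (2) What replaces the hyperplane angle for general subspaces? We minimize over all joint distributions on two arbitrary subspaces. A water-filling formula in the principal angles gives the optimal loss up to a logarithmic error and defines a *critical angle*. When the shared space is large, dimension collapse alone leaves both means near zero. When each modality also lies in a cone, the gap is at least the smaller of the critical angle and the largest principal angle, up to an explicit error. For hyperplanes we determine all minimizers exactly, under a temperature condition that CLIP-scale parameters satisfy. We also derive shared space alignment without distributional assumptions.

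## 1. Introduction

Contrastive vision–language models (Radford et al., 2021) place images and texts on one unit sphere. Their geometry can be studied through the global minimizers of the training loss, called *convergent optimal representations* (COR). In **unimodal** contrastive learning, the loss favors aligned pairs and a uniform distribution (Wang & Isola, 2020).

**Multimodal** models behave differently. Each modality occupies a cone, and the cones point in different directions (Liang et al., 2022). Yi, Douady and Chen (2026), henceforth YDC, observe that the modalities also collapse into different subspaces. Their Theorem 3 asserts that the optimal centers are orthogonal to the shared space, so that the gap equals the angle between the subspaces. It assumes hyperplanes and vMF marginals, and it minimizes only the loss of the pair of centers. However, the subspaces they measure have many different principal angles, and the center pair has no weight in the limiting loss. The theorem also has a counterexample (Sec. A.2).

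In this paper, we work with the full loss, arbitrary subspaces and arbitrary joint distributions. Theorem 1 computes the optimal loss and shows that **dimension collapse alone does not separate the means**. We then confine each modality to a cone of given width, with freely chosen axis. Theorem 2, our main result, shows that **cones and dimension collapse together force a gap, with a lower bound set by the principal angles**. Theorem 3 solves the hyperplane case exactly and recovers the geometry that YDC proposed.

Next, we turn to paired samples. Theorem 4 shows that **pairs align in principal coordinates, and directions beyond the critical angle carry almost no variance**. Related work and limitations are in Appendix A, and all proofs are in Appendix B.

## 2. Preliminary

Let $p$ be the joint law of a pair $(x,y)$ of unit vectors in $\mathbb R^h$. A prime denotes an independent copy, and $\mathbb E'$ averages over that copy.

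**Definition 1** (MCL Loss). For $\tau>0$,
$$\mathcal L(p)=\mathbb E\log\mathbb E' e^{x\cdot(y'-y)/\tau}+\mathbb E\log\mathbb E' e^{(x'-x)\cdot y/\tau}.$$
This is the quantity $\lim_{N\to\infty}(\mathcal L_{\rm MCL}-2\log N)$ of YDC.

**Definition 2** (Modality Gap). Let $\mu_x=\mathbb Ex$ and $\mu_y=\mathbb Ey$. If both are nonzero, the centers are $c_x=\mu_x/\|\mu_x\|$ and $c_y=\mu_y/\|\mu_y\|$, and the gap is $\Delta_\theta=\cos^{-1}(c_x\cdot c_y)$.

**Definition 3** (Subspace Constraint). We require $x\in\mathbb A$ and $y\in\mathbb B$, where $\mathbb A,\mathbb B$ are non-orthogonal subspaces with $2\le d=\dim\mathbb A\le\dim\mathbb B$. The shared space is $\mathbb C=\mathbb A\cap\mathbb B$, of dimension $m$. The orthogonal projections are $P_A,P_B,P_C$.

Let $\phi_1\le\dots\le\phi_d$ be the principal angles and put $\sigma_i=\cos\phi_i$. Fix orthonormal bases $(u_i)$ of $\mathbb A$ and $(v_j)$ of $\mathbb B$ with $u_i\cdot v_j=\sigma_i\delta_{ij}$.

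**Definition 4** (Cone Constraint). Fix $\alpha_x,\alpha_y\in(0,\pi/2)$. We require unit *axes* $e_x\in\mathbb A$ and $e_y\in\mathbb B$ such that $x\cdot e_x\ge\cos\alpha_x$ and $y\cdot e_y\ge\cos\alpha_y$ almost surely.

The cone widths replace the fixed vMF concentrations of YDC. The axes and the distribution inside the cones are free. We treat two settings with the following common notation.

| Setting | $\xi$ | $\zeta$ | $b$ | $d_0$ |
|---|---|---|---|---|
| Subspace constraint | $x$ | $y$ | $1/\tau$ | $d$ |
| Both constraints | $\dfrac{x-\cos\alpha_x\,e_x}{\sin\alpha_x}$ | $\dfrac{y-\cos\alpha_y\,e_y}{\sin\alpha_y}$ | $\dfrac{\sin\alpha_x\sin\alpha_y}{\tau}$ | $d-1$ |

A **COR** is a minimizer of $\mathcal L$ among the admissible laws. It exists because these laws form a weakly compact set and $\mathcal L$ is continuous.

## 3. What Causes the Modality Gap

### 3.1. The Critical Angle

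**Definition 5** (Water Level). Let $\lambda\in(0,\sigma_1)$ solve
$$\sum_{i\le d_0:\ \sigma_i>\lambda}\frac{\sigma_i-\lambda}{\lambda(2\sigma_i-\lambda)}=b.$$
The left side decreases strictly from $\infty$ to $0$, so $\lambda$ is unique. The **critical angle** is $\phi_c=\cos^{-1}\lambda$.

Call the indices $1,\dots,n$ in this sum *active*. For these indices put
$$\rho_i=1-\frac{\lambda}{\sigma_i},\qquad w_i=\frac{\sigma_i-\lambda}{b\lambda(2\sigma_i-\lambda)}.$$
Let $w_i=0$ for $i>n$, and let $\rho=\rho_1$. Define
$$g(\sigma)=\begin{cases}-\frac12\log\left(1-(1-\lambda/\sigma)^2\right),&\sigma>\lambda,\\0,&\sigma\le\lambda,\end{cases}\qquad F=b\lambda+\sum_{i\le d_0}g(\sigma_i).$$
Set $\gamma=g(\sigma_d)$ under both constraints, and $\gamma=0$ otherwise. Substitution gives, for active indices,
$$\sum_iw_i=1,\qquad b\sigma_iw_i=\frac{\rho_i}{1-\rho_i^2},\qquad b\lambda w_i=\frac{\rho_i}{1+\rho_i}.\tag{1}$$
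If $1\le m\le d_0$, then $\rho=1-\lambda$, and summing (1) gives
$$\frac b{b+d}\le\rho\le\frac{\rho}{1-\rho^2}\le\frac bm,\qquad b\lambda\ge\min\left\{\frac b2,\frac m3\right\}.\tag{2}$$
For the last bound, distinguish $\lambda\ge1/2$ from $\rho>1/2$.

Our errors are measured by
$$\varepsilon_0=F+\min_a\log\mathbb E\,e^{b\,a\cdot\Sigma(a'-a)},\qquad\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n),$$
where $a$ ranges over random unit vectors in $\mathbb R^n$ with the same law as $-a$. We also use the *leverage*
$$\ell=\max_{i\le n}\ \sup_{f\text{ affine}}\frac{w_i^2f(\sigma_i)^2}{\sum_jw_j^2f(\sigma_j)^2}\qquad(0/0=0).$$
The leverage is $1/n$ if the active cosines are equal. It is $O(1/n)$ if a fixed fraction of them lies in each of two intervals at fixed positive distance from each other and from $\lambda$.

**Proposition 1.** *In either setting, some admissible law has $\mathcal L\le2(\varepsilon_0-F)$. Moreover:*

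*(i) $\varepsilon_0\le11+2\log(1+b)$.*

*(ii) $\varepsilon_0\le\frac b4\left(\frac{\rho}{1-\rho^2}\right)^3$.*

*(iii) $\varepsilon_0\le-\log(1-\rho^4)+o(1)$ as $\ell/(1-\rho^2)\to0$, uniformly in all other parameters.*

We call an admissible law **$\varepsilon$-optimal** if $\mathcal L(p)\le2(\varepsilon-F)$. Every COR is therefore $\varepsilon_0$-optimal.

### 3.2. COR Under the Subspace Constraint

**Theorem 1.** *Under the subspace constraint, for all $\mathbb A,\mathbb B$ and $\tau$,*
$$-2F\le\min\mathcal L\le-2F+2\varepsilon_0.$$
*Every $\varepsilon$-optimal law satisfies:*

*(A1) $\|\mu_x\|^2+\|\mu_y\|^2\le2\varepsilon/(b\lambda)$.*

By (2) and Proposition 1, both means of every COR tend to zero whenever $m\to\infty$ and $\log(2+1/\tau)=o(m)$. To see this, use (ii) for $b\le\sqrt m$ and (i) otherwise. For example, $\tau=0.01$ and $m\ge400$ give $\varepsilon_0<0.4$ and $\|\mu_x\|^2+\|\mu_y\|^2<0.011$, whatever the remaining angles are.

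> **Conclusion 1:** With a large shared space, dimension collapse alone leaves both means near the origin.

### 3.3. COR Under Both Constraints

A cone compresses the direction of its axis. The optimum therefore avoids placing an axis along a useful principal direction. Put
$$t=\tan(\alpha_x/2),\qquad\sigma_*=\max\{\lambda,\sigma_d\}=\cos\min\{\phi_c,\phi_d\}.$$

**Theorem 2.** *Under both constraints, suppose that $\phi_d\ge\phi_c$ or $t\le1-\rho$. Then $-2F\le\min\mathcal L\le-2F+2\varepsilon_0$. Let*
$$\eta=\sqrt{\frac{2(1+\rho)\varepsilon}{1-t^2}},\qquad\tilde\eta=3(\tan\alpha_x+\tan\alpha_y)\sqrt{\frac{\varepsilon+\gamma}{b\lambda}}.$$
*Every $\varepsilon$-optimal law satisfies:*

*(A2) $\sum_i(e_x\cdot u_i)^2(\sigma_i-\sigma_*)_+^2\le\eta^2$. In particular, $(1-\sigma_*)\|P_Ce_x\|\le\eta$.*

*(A3) $\|c_x-e_x\|+\|c_y-e_y\|\le\tilde\eta$.*

*(A4) $|\cos\Delta_\theta|\le\cos\min\{\phi_c,\phi_d\}+\eta+\tilde\eta$.*

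Condition (A2) generalizes orthogonality to the shared space, and (A4) generalizes the hyperplane angle. The proof of Proposition 1 gives an $\varepsilon_0$-optimal law with $\Delta_\theta=\phi_{n+1}$. Hence no lower bound for all such laws can exceed the first inactive angle.

**Corollary 1.** *Fix $\alpha_x\le60^\circ$ and $\alpha_y$. Consider CORs along a sequence of problems with $4b\le m<d$.*

*(a) If $\tau$ is fixed, $m\to\infty$ and $\phi_d$ is bounded away from zero, then*
$$\|P_Cc_x\|\to0,\qquad|\cos\Delta_\theta|\le\cos\phi_{m+1}+o(1).$$

*(b) If $b\to\infty$ and $\ell\to0$, then*
$$|\cos\Delta_\theta|\le\max\{1-\rho,\cos\phi_d\}+2\rho^2+o(1).$$

In (a), the gap is asymptotically at least the smallest nonzero principal angle. Part (b) allows $1/\tau$ to grow in proportion to the dimension, and it allows the nonzero angles to accumulate at zero. If $\phi_d\ge\phi_c$, it gives $|\cos\Delta_\theta|\le1-\frac{b}{2(b+d)}+o(1)$, by (2) and $\rho\le1/4$.

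> **Conclusion 2:** Cones and dimension collapse together force a modality gap in the full loss.

### 3.4. COR for Two Hyperplanes

Let $M(s)=\mathbb Ee^{sz_1}$ for $z$ uniform on the unit sphere of $\mathbb R^m$.

**Theorem 3.** *Let $h\ge3$, and let $\mathbb A,\mathbb B$ be hyperplanes at any angle $\phi\in(0,\pi/2]$. Impose both constraints, and assume one of the following:*

*(a) $\min\{\tan(\alpha_x/2),\tan(\alpha_y/2)\}+b/(h-2)\le1$.*

*(b) $\tau$ is arbitrary, and only laws with $x\cdot e_x=\cos\alpha_x$ almost surely are admitted.*

*Then $\min\mathcal L=2\log M(b)-2b$. The minimum is attained if and only if:*

*(A5) $e_x\perp\mathbb C$ and $e_y\perp\mathbb C$.*

*(A6) $\xi=\zeta$, and this vector is uniform on the unit sphere of $\mathbb C$.*

*In that case $c_x=e_x$, $c_y=e_y$ and $\Delta_\theta\in\{\phi,\pi-\phi\}$.*

Under the convention $c_x\cdot c_y>0$ of YDC, the gap is exactly $\phi$. For $h=512$ and $\tau=0.01$, condition (a) holds as soon as one half-angle is at most $77^\circ$.

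> **Conclusion 3:** For hyperplanes, the optimal centers are orthogonal to the shared space, and the gap is the hyperplane angle up to the sign of an axis.

## 4. What Affects Pair Alignment

Let $R:\mathbb A\to\mathbb B$ be the isometry with $Ru_i=v_i$. It is the identity on $\mathbb C$. Let $W_i$ be the variance of $v_i\cdot(R\xi+\zeta)/2$.

**Theorem 4.** *In either setting and for all parameters, let $\bar\varepsilon=\varepsilon+\gamma$. Every $\varepsilon$-optimal law satisfies:*

*(A7) $\mathbb E\|P_C\xi-P_C\zeta\|^2\le\mathbb E\|R\xi-\zeta\|^2\le4\bar\varepsilon/(b\lambda)$.*

*(A8) $\sum_i|W_i-w_i|\le\left(6\sqrt{n\bar\varepsilon}+8\bar\varepsilon\right)/(b\lambda)$.*

When $b$ and $m$ are of order $d$, these bounds are $O(\log d/d)$ and $O(\sqrt{\log d/d})$ for every COR.

> **Conclusion 4:** Alignment extends beyond the shared space, and the variance concentrates on the principal directions below the critical angle.

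## 5. Conclusion

We analyzed the full MCL loss on arbitrary collapsed subspaces. One water level determines the optimal loss, the directions that carry variance, and a lower bound on the gap created by cones. The hyperplane picture of YDC holds exactly once the center loss is replaced by the full loss and vMF marginals by cones.

# A. More Discussions

## A.1. Related Work

**Modality gap.** The closest work is YDC, from which we take the subspace model and the gap metric. Zhang et al. (2024) link the gap to collapse at initialization. Chowers et al. (2026) give conditions under which gradient descent preserves an orthogonal gap, and argue that collapse is neither necessary nor sufficient for it. Cai et al. (2026) study heterogeneous conditional distributions, and Mager et al. (2026) study approximation error at low temperature. Bangachev et al. (2025) describe zero-loss configurations of the sigmoid loss. These works do not bound the gap of global minimizers by principal angles.

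**Techniques.** Lemma 2 is a form of the maximum diversity theorem (Leinster & Meckes, 2016; Leinster & Roff, 2021). Theorem S1 adapts to MCL a Gaussian extremality principle of the kind proved by Zou et al. (2026): at a given variance, Gaussians need the most mutual information to reach a prescribed self-correlation. We prove the versions we need, but claim neither principle as new. Lemma 6 uses the trace Jensen argument of Brown & Kosaki (1990). Water-filling is classical in information theory, and Torralba & Weiss (2026) apply it to a simplified unimodal contrastive loss.

## A.2. Connections to the Theorems of YDC

**Their Theorem 3.** YDC compute the limiting center loss as
$$\hat{\mathcal J}(\cos\Delta_\theta,\|P_Bc_x\|;\kappa_y)+\hat{\mathcal J}(\cos\Delta_\theta,\|P_Ac_y\|;\kappa_x),$$
with $\hat{\mathcal J}$ continuous. They claim that, for $c_x,c_y\notin\mathbb C$, it is smallest when the first two arguments of each term equal $\cos\phi_{\min}$. Their Lemma 11 shows that $w\mapsto\hat{\mathcal J}(w,w;\kappa)$ is strictly decreasing on $[0,1]$.

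Now let $c_x,c_y\notin\mathbb C$ tend to a common unit vector of $\mathbb C$. Those arguments tend to $1$, so the loss falls below the claimed minimum. The center loss thus favors a vanishing gap.

Our Theorem 3 obtains their proposed geometry from the full loss. Its optimal value does not depend on $\phi$, so in that setting nothing drives $\phi$ toward $\phi_{\min}$.

**Their Theorem 4.** Its formal version assumes intra-modal isometry and $c_x,c_y\perp\mathbb C$. Conditions (A6) and (A7) give alignment without either assumption.

## A.3. Limitations

For general subspaces, Theorem 2 bounds the gap from below and does not determine it. The bound is informative when $\rho$ is moderately small, and it becomes vacuous at very low temperature. Cones replace the vMF model and do not contain it, since vMF laws have full support. Like YDC, we study global minimizers with expressive encoders, and we take the constraints as given.

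# B. Proofs

## B.1. Details of Theorem 1

### B.1.1. Proof of Theorem 1

We argue in both settings, for later use. We have $\|\xi\|,\|\zeta\|\le1$, by Lemma 5 when cones are present. For $i\le\dim\mathbb B$, put $a_i=v_i\cdot R\xi$ and $\tilde a_i=v_i\cdot\zeta$. Let $s_i=\sigma_i$ for $i\le d$, and $s_i=0$ for $i>d$. Theorem S1 applies, and (6) gives
$$\tfrac12\mathcal L(p)\ge-F-\gamma+b\lambda\Big(1-\sum_iW_i\Big).$$
By the parallelogram law,
$$1-\sum_iW_i\ge\tfrac14\mathbb E\|a-\tilde a\|^2+\tfrac14\|\mathbb E(a+\tilde a)\|^2.$$
Thus $\mathcal L\ge-2(F+\gamma)$, and every $\varepsilon$-optimal law satisfies
$$\mathbb E\|R\xi-\zeta\|^2+\|\mathbb E(R\xi+\zeta)\|^2\le\frac{4(\varepsilon+\gamma)}{b\lambda}.\tag{3}$$
Jensen's inequality and the parallelogram law then give
$$\|\mathbb E\xi\|^2+\|\mathbb E\zeta\|^2\le\frac{2(\varepsilon+\gamma)}{b\lambda}.\tag{4}$$
Without cones, $\gamma=0$ and (4) is (A1). The upper bound on the loss is Proposition 1. ∎

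### B.1.2. Auxiliary Theorems Part 1

**Theorem S1.** *Suppose that*
$$(\xi-\xi')\cdot(\zeta-\zeta')=\sum_is_i(a_i-a_i')(\tilde a_i-\tilde a_i'),$$
*where $s_i\ge0$ and $a,\tilde a$ are bounded vector functions of $(x,y)$. Let $W_i=\operatorname{Var}\frac{a_i+\tilde a_i}2$. For all $r_i\in(-1,1)$,*
$$-\tfrac12\mathcal L(p)\le\sum_i\left[bs_i(1-r_i)W_i-\tfrac12\log(1-r_i^2)\right].\tag{5}$$
*In particular,*
$$-\tfrac12\mathcal L(p)\le b\lambda\sum_iW_i+\sum_ig(s_i).\tag{6}$$

*Proof.* If $r_i<0$ or $s_i=0$, replacing $r_i$ by $0$ does not increase the right side of (5). We may therefore assume $r_i\ge0$, with $r_i=0$ whenever $s_i=0$.

**Step 1: A positive kernel.** Let $z$ be $(a+\tilde a)/2$ minus its mean. Define
$$K(z,z')=\prod_i\frac{\exp\left(bs_i\left[z_iz_i'-\frac{r_i}2(z_i^2+z_i'^2)\right]\right)}{\sqrt{1-r_i^2}}.\tag{7}$$
If $r_i>0$, Mehler's formula writes the $i$-th factor as $\sum_{j\ge0}r_i^jH_j(\hat z_i)H_j(\hat z_i')$. Here $H_j$ are the orthonormal Hermite polynomials, and $\hat z_i=z_i\sqrt{bs_i(1-r_i^2)/r_i}$. If $r_i=0$, the factor is $\sum_{j\ge0}(bs_iz_iz_i')^j/j!$.

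Each factor is thus $1$ plus a positive semidefinite kernel, and so is the product. Hence $\iint K\,dq\,dq\ge1$ for every compactly supported probability measure $q$.

**Step 2: The bound.** Put $f=\frac b2\sum_is_i(1-r_i)z_i^2$. Since $(a_i-a_i')(\tilde a_i-\tilde a_i')\le(z_i-z_i')^2$,
$$e^{-\frac b2(\xi-\xi')\cdot(\zeta-\zeta')}\ge e^{-f-f'}K(z,z')\prod_i\sqrt{1-r_i^2}.$$
Lemma 1 now gives
$$\tfrac12\mathcal L\ge-2\mathbb Ef+\tfrac12\sum_i\log(1-r_i^2)+\mathbb E\log\mathbb E'\left[e^{(\psi'-f')-(\psi-f)}K\right].$$
The last term is nonnegative by Lemma 2 and Step 1. This proves (5).

For (6), take $r_i=1-\lambda/s_i$ if $s_i>\lambda$, and $r_i=0$ otherwise. ∎

**Proof of Proposition 1.**

**Step 1: An admissible law.** Let $a$ attain the minimum defining $\varepsilon_0$. Set $\xi=\sum_{i\le n}a_iu_i$ and $\zeta=\sum_{i\le n}a_iv_i$. With cones we have $n<d$, and we take $e_x=u_{n+1}$ and $e_y=v_{n+1}$. The resulting $x,y$ are admissible unit vectors, and
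$$x\cdot(y'-y)/\tau=(x'-x)\cdot y/\tau=b\,a\cdot\Sigma(a'-a).$$
Jensen's inequality gives $\mathcal L\le2(\varepsilon_0-F)$. With cones, $\mathbb Ea=0$ also gives $\Delta_\theta=\phi_{n+1}$.

**Step 2: Bound (ii).** Take $a_i=\pm\sqrt{w_i}$ with independent fair signs, and let $\beta_i=b\sigma_iw_i$. By (1), $\varepsilon_0\le\sum_i\chi(\beta_i)$, where
$$\chi(\beta)=\log\cosh\beta-\beta r-\tfrac12\log(1-r^2)$$
and $r\in[0,1)$ solves $r=\beta(1-r^2)$. We have $\chi(0)=0$ and
$$\chi'(\beta)=\tanh\beta-r\le\beta-r=\beta r^2\le\beta^3.$$
So $\varepsilon_0\le\frac14\sum_i\beta_i^4$. Now use $\sum_i\beta_i\le b$ and $\beta_i\le\rho/(1-\rho^2)$.

**Step 3: A conditioned Gaussian.** Let $G_i=\sqrt{w_i}N_i$ and $\tilde G_i=\sqrt{w_i}\tilde N_i$ for $i\le n$. Here $(N_i,\tilde N_i)$ are independent Gaussian pairs with standard marginals and correlation $\rho_i$. Put $Q_0=\|G\|^2$ and $Q_1=G\cdot\Sigma G$.

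By (1), the density of $(G,\tilde G)$ relative to the product of its marginals is the kernel (7) with $s_i=\sigma_i$ and $r_i=\rho_i$. Since $\sigma_i\rho_i=\sigma_i-\lambda$,
$$bG\cdot\Sigma G'=\log K(G,G')-\sum_{i\le n}g(\sigma_i)+\tfrac b2(Q_1+Q_1')-\tfrac{b\lambda}2(Q_0+Q_0').$$

Let $S=\{1\le Q_0\le1+\delta,\ |Q_1-Q_*|\le\delta\}$ have positive probability. Take $a=G/\|G\|$ conditioned on $S$, which has a symmetric law. For $G,G'\in S$,
$$a\cdot\Sigma a'\le G\cdot\Sigma G'+\delta,\qquad a\cdot\Sigma a\ge Q_*-2\delta.$$
Hence $b\,a\cdot\Sigma(a'-a)\le\log K(G,G')-F+4b\delta$. Exponentiating and averaging gives
$$\varepsilon_0\le4b\delta+\log\frac{\Pr(G\in S,\ \tilde G\in S)}{\Pr(G\in S)^2}.\tag{8}$$

**Step 4: Bound (i).** Take $\delta=1/(1+b)$. By Lemma 3, the event $1\le Q_0\le1+\delta$ has probability at least $\delta/300$. On this event $Q_1\in[0,2]$, a range covered by at most $2/\delta$ intervals of length $2\delta$. Some $Q_*$ therefore gives $\Pr(G\in S)\ge\delta^2/600$.

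The ratio in (8) is at most $1/\Pr(G\in S)$. Thus $\varepsilon_0\le4+\log600+2\log(1+b)$, which implies (i).

**Step 5: Bound (iii).** Take $Q_*=\mathbb EQ_1$. Let $V\in\mathbb R^j$ be $(Q_0,Q_1)$, centered and transformed to have identity covariance, with $j=2$. If the active cosines are all equal, the condition on $Q_1$ is redundant, and we use $Q_0$ alone with $j=1$. In both cases,
$$V=\frac1{\sqrt2}\sum_il_i(N_i^2-1),\qquad\sum_il_il_i^\top=I,\qquad\max_i\|l_i\|^2=\ell.$$
Define $\tilde V$ from $\tilde G$ in the same way. The cross-covariance is $\Gamma=\sum_i\rho_i^2l_il_i^\top\preceq\rho^2I$. The covariance of $(V,\tilde V)$ therefore has eigenvalues at least $1-\rho^2$, and its determinant is $\det(I-\Gamma^2)\ge(1-\rho^4)^2$.

A linear combination $\vartheta\cdot V+\tilde\vartheta\cdot\tilde V$ is a centered Gaussian quadratic form with one block for each $i$. That block has operator norm at most
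$$\frac{|\vartheta\cdot l_i|+|\tilde\vartheta\cdot l_i|}{\sqrt2}\le\sqrt\ell\,\|(\vartheta,\tilde\vartheta)\|.$$
So Lemma 4, with $\varkappa=\sqrt{\ell/(1-\rho^2)}$, applies to $V$ and to $(V,\tilde V)$ transformed to identity covariance.

Let $\delta\to0$ in (8). The ratio tends to the density of $(V,\tilde V)$ at zero divided by the squared density of $V$ at zero. This equals
$$(1+o(1))\det(I-\Gamma^2)^{-1/2}\le\frac{1+o(1)}{1-\rho^4}.\qquad∎$$

### B.1.3. Technical Lemmas Part 1

**Lemma 1.** *With $\psi=x\cdot y/(2\tau)$,*
$$\tfrac12\mathcal L(p)\ge\mathbb E\log\mathbb E'\exp\left(\psi'-\psi-\tfrac b2(\xi-\xi')\cdot(\zeta-\zeta')\right).$$

*Proof.* Apply Cauchy–Schwarz to the two inner expectations in Definition 1. The average of their exponents is
$$\frac{x\cdot y'+x'\cdot y-2x\cdot y}{2\tau}=\psi'-\psi-\frac{(x-x')\cdot(y-y')}{2\tau}.$$
Finally, $(x-x')\cdot(y-y')/\tau=b(\xi-\xi')\cdot(\zeta-\zeta')$. ∎

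**Lemma 2.** *Let $K$ be a symmetric measurable kernel that is positive, bounded, and bounded away from zero. Let $\psi$ be bounded. There is a probability measure $q\ll p$ with*
$$\mathbb E\log\mathbb E'[e^{\psi'-\psi}K]\ge\log\iint K\,dq\,dq.$$
*If equality holds, then $q=p$.*

*Proof.* Put $\Phi=\mathbb E'[e^{\psi'}K]$, $f=e^\psi/\Phi$ and $dq=f\,dp/\mathbb Ef$. The left side is $-\mathbb E\log f\ge-\log\mathbb Ef$, with equality only for constant $f$. By symmetry and $2/(\Phi\Phi')\le\Phi^{-2}+\Phi'^{-2}$,
$$\mathbb E\mathbb E'[Kff']\le\mathbb E\mathbb E'\left[Ke^{\psi+\psi'}/\Phi^2\right]=\mathbb Ef.$$
Hence $\iint K\,dq\,dq\le1/\mathbb Ef$. ∎

**Lemma 3.** *For $0<\delta\le1$, we have $P:=\Pr(1\le Q_0\le1+\delta)\ge\delta/300$.*

*Proof.* Let $X=Q_0-1$. Then $\mathbb EX=0$, $\mathbb EX^2=2\sum w_i^2$ and
$$\mathbb EX^4=48\sum w_i^4+3(\mathbb EX^2)^2\le15(\mathbb EX^2)^2.$$
Hölder's inequality gives $(\mathbb E|X|)^2\ge\mathbb EX^2/15$. Since $\mathbb EX_\pm=\mathbb E|X|/2$, Cauchy–Schwarz shows that each sign of $X$ has probability at least $1/60$.

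Let $f=\min\{1,X_+/\delta\}$. It takes each of the values $0$ and $1$ with probability at least $1/60-P$, so $\mathbb E|f-\mathbb Ef|\ge1/60-P$.

For a Lipschitz function of a standard Gaussian vector, $\mathbb E|f-\mathbb Ef|\le\sqrt{\pi/2}\,\mathbb E\|\nabla f\|$ (Pisier, 1986). Here $\nabla f$ vanishes outside the event. On the event, $\|\nabla f\|\le2\sqrt{Q_0}/\delta\le2\sqrt2/\delta$. Thus $1/60-P\le2\sqrt\pi P/\delta$, which implies the claim. ∎

**Lemma 4.** *Let $V\in\mathbb R^j$, with $j\le4$, have identity covariance. Suppose that, for every unit $\vartheta$, the variable $\vartheta\cdot V$ is a centered quadratic form in a standard Gaussian vector, with operator norm at most $\varkappa\le1/5$. Then $V$ has a continuous density. Its value at zero tends to $(2\pi)^{-j/2}$ uniformly as $\varkappa\to0$.*

*Proof.* The eigenvalues $\omega_k$ of the form satisfy $\sum_k\omega_k^2=1/2$ and $\sum_k|\omega_k|^3\le\varkappa/2$. The characteristic function at $s\vartheta$ is
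$$\prod_ke^{-\mathrm is\omega_k}(1-2\mathrm is\omega_k)^{-1/2},$$
which therefore tends to $e^{-s^2/2}$.

By concavity, $\log(1+4s^2\omega_k^2)\ge25\omega_k^2\log(1+4s^2/25)$. The modulus of the characteristic function is thus at most $(1+4s^2/25)^{-25/8}$, which is integrable on $\mathbb R^j$. Fourier inversion and dominated convergence finish the proof. ∎

## B.2. Details of Theorem 2

Let $D=I-(1-t)e_xe_x^\top$, acting on $\mathbb A$.

### B.2.1. Proof of Theorem 2

**Step 1: The cost of an axis.** By Lemma 5, $\xi=D\omega$ with $\|\omega\|\le1$. Hence
$$(\xi-\xi')\cdot(\zeta-\zeta')=(\omega-\omega')\cdot DP_A(\zeta-\zeta').$$
Let $s_1\ge\dots\ge s_d$ be the singular values of $DP_A:\mathbb B\to\mathbb A$. Apply Theorem S1 to the coordinates of $\omega$ and $\zeta$ along the singular vectors. These coordinate vectors have norm at most one, so the variances in (6) sum to at most one. With Lemma 6,
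$$\tfrac12\mathcal L(p)\ge-b\lambda-\sum_ig(s_i)\ge-F+\frac{1-t^2}{2(1+\rho)}\sum_i(e_x\cdot u_i)^2(\sigma_i-\sigma_*)_+^2.$$
This proves $\mathcal L\ge-2F$ and (A2). The upper bound on the loss is Proposition 1.

**Step 2: The centers.** We have $\mu_x=\cos\alpha_x\,e_x+\sin\alpha_x\,\mathbb E\xi$, and $\mu_x\cdot e_x>0$. For nonzero vectors $u$ and $v$,
$$\left\|\frac u{\|u\|}-\frac v{\|v\|}\right\|\le\frac{2\|u-v\|}{\|v\|}.$$
So $\|c_x-e_x\|\le2\tan\alpha_x\|\mathbb E\xi\|$, and likewise for $y$. Now (4) gives (A3).

**Step 3: The gap.** We have $|e_x\cdot e_y|^2\le\|P_Be_x\|^2=\sum_i(e_x\cdot u_i)^2\sigma_i^2$. The function $s\mapsto(\sqrt s-\sigma_*)_+^2$ is convex, because its derivative $(1-\sigma_*/\sqrt s)_+$ is nondecreasing. Jensen's inequality and (A2) give $\|P_Be_x\|\le\sigma_*+\eta$. Together with (A3), this proves (A4). ∎

### B.2.2. Proof of Corollary 1

By (2), $\rho\le1/4$. Also $t^2\le1/3$, so $t\le1-\rho$ and Theorem 2 applies with $\varepsilon=\varepsilon_0$.

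In (a), $\rho\to0$. Eventually $\sigma_*=\lambda=1-\rho$ and $\gamma=0$. Proposition 1(ii) gives $\varepsilon_0=O(\rho^3)$. Hence $\|P_Ce_x\|\le\eta/\rho\to0$ and $\tilde\eta\to0$. Both claims follow, since $\|P_Be_x\|^2\le\|P_Ce_x\|^2+\sigma_{m+1}^2$.

In (b), Proposition 1(iii) gives
$$\eta^2\le-\tfrac{15}4\log(1-\rho^4)+o(1)\le4\rho^4+o(1).$$
Both $\varepsilon_0$ and $\gamma\le-\frac12\log(1-\rho^2)$ are bounded, while $b\lambda\to\infty$. So $\tilde\eta\to0$, and (A4) gives the claim. ∎

### B.2.3. Technical Lemmas Part 2

**Lemma 5.** *Under the cone constraint, $\|D^{-1}\xi\|\le1$. Also $\|\xi\|\le1$, with equality exactly when $\xi\perp e_x$. The second assertion holds for $\zeta$ and $e_y$ as well.*

*Proof.* Let $s=\xi\cdot e_x$. Then $0\le s\le(1-\cos\alpha_x)/\sin\alpha_x=t$. Since $2\cot\alpha_x=1/t-t$, the equation $\|x\|=1$ reads
$$\|\xi\|^2+(1/t-t)s=1.$$
This gives the second assertion. Using $s\ge s^2/t$, it also gives $\|D^{-1}\xi\|^2=\|\xi\|^2+(t^{-2}-1)s^2\le1$. ∎

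**Lemma 6.** *Under the hypothesis of Theorem 2, the singular values of $DP_A:\mathbb B\to\mathbb A$ satisfy*
$$\sum_{i\le d}g(s_i)\le\sum_{i<d}g(\sigma_i)-\frac{1-t^2}{2(1+\rho)}\sum_i(e_x\cdot u_i)^2(\sigma_i-\sigma_*)_+^2.$$

*Proof.* **Step 1.** The numbers $s_i^2$ are the eigenvalues of $DTD$, where $T=\sum_i\sigma_i^2u_iu_i^\top$. Since $D$ is a contraction, $s_i\le\sigma_i$. Testing on $e_x$ gives $s_d\le t\sigma_1$. Either alternative in the hypothesis therefore gives $s_d\le\lambda$, so $g(s_d)=0$.

**Step 2.** Put $f(\sigma)=(\sigma-\sigma_*)_+^2/(2(1+\rho))$. For $\lambda<\sigma\le\sigma_1$,
$$g'(\sigma)=\frac{\sigma-\lambda}{\sigma(2\sigma-\lambda)}\ge\frac{\sigma-\lambda}{\sigma_1^2(1+\rho)}\ge f'(\sigma).$$
Thus $g-f$ is nondecreasing on $[0,\sigma_1]$. Since $f(\sigma_d)=f(s_d)=0$,
$$\sum_{i<d}[g(\sigma_i)-g(s_i)]\ge\sum_{i\le d}[f(\sigma_i)-f(s_i)].$$

**Step 3.** Let $(o_j)$ be an orthonormal eigenbasis of $DTD$. Then $s_j^2=\sum_i\sigma_i^2(Do_j\cdot u_i)^2$, and the weights sum to $\|Do_j\|^2\le1$. The function $s\mapsto f(\sqrt s)$ is convex and vanishes at zero. Hence $f(s_j)\le\sum_if(\sigma_i)(o_j\cdot Du_i)^2$. Summing over $j$,
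$$\sum_jf(s_j)\le\sum_if(\sigma_i)\|Du_i\|^2=\sum_if(\sigma_i)\left[1-(1-t^2)(e_x\cdot u_i)^2\right].$$
Combining the three steps proves the lemma. ∎

## B.3. Details of Theorem 3

Here $m=h-2$. In case (a), exchange the modalities if necessary, so that $t+b/m\le1$. Let $\mathbb H=\mathbb A\cap e_x^\perp$, which has dimension $m$. Write $P_H$ for its projection, $\mathbb S_H$ for its unit sphere, and $\nu$ for the uniform law on $\mathbb S_H$. Put
$$K(z,z')=e^{-b\|z-z'\|^2/2},\qquad E_0=e^{-b}M(b).$$
In case (a), let $\mathcal E$ be the image of the unit ball of $\mathbb A$ under $D^{1/2}$. In case (b), let $\mathcal E=\mathbb S_H$.

### B.3.1. Proof of Theorem 3

**Step 1: Replacing a pair by one point.** We construct $Z=Z(x,y)\in\mathcal E$ with
$$(\xi-\xi')\cdot(\zeta-\zeta')\le\|Z-Z'\|^2.\tag{9}$$
In case (a), write $\xi=D\omega$ with $\|\omega\|\le1$, and take $Z=D^{1/2}(\omega+P_A\zeta)/2$. Then (9) is an instance of $u\cdot v\le\|(u+v)/2\|^2$.

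In case (b), $\xi\in\mathbb S_H$, and $(\xi+P_H\zeta)/2$ lies in the unit ball of $\mathbb H$. Take
$$Z=\tfrac12(\xi+P_H\zeta)+s\,\xi,$$
with the largest $s\ge0$ for which $\|Z\|=1$. Substituting $P_H\zeta=2Z-\xi-2s\xi$ gives
$$\|Z-Z'\|^2-(\xi-\xi')\cdot(\zeta-\zeta')=\|(Z-\xi)-(Z'-\xi')\|^2+2(s+s')(1-\xi\cdot\xi').\tag{10}$$
The right side is nonnegative, so (9) holds.

**Step 2: The minimum.** Lemma 1, inequality (9), Lemma 2 and Lemma 7 give
$$\tfrac12\mathcal L(p)\ge\mathbb E\log\mathbb E'[e^{\psi'-\psi}K(Z,Z')]\ge\log\iint K(Z,Z')\,dq\,dq\ge\log E_0.$$
Under (A5) and (A6), both exponents in Definition 1 equal $b(\xi\cdot\xi'-1)$. Such laws therefore attain the bound.

**Step 3: Equality.** Suppose that $p$ attains the bound. Then $q=p$ by Lemma 2, and $Z\sim\nu$ by Lemma 7. Also, (9) is an equality almost surely.

In case (a), $(\omega+P_A\zeta)/2=D^{-1/2}Z=Z$ is a unit vector. Strict convexity of the ball gives $\omega=P_A\zeta=Z$, and hence $\xi=DZ=Z$.

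In case (b), identity (10) shows that $Z-\xi$ equals a constant $v$ almost surely. Then $1=\mathbb E\|Z-v\|^2=1+\|v\|^2$, so $\xi=Z$. The same identity gives $s(1-\xi\cdot\xi')=0$. Averaging over $\xi'$ gives $s=0$, and hence $P_H\zeta=Z$.

In both cases, $\|\zeta\|\le1$ forces $\xi=\zeta=Z$. Thus $\mathbb H\subseteq\mathbb B$, and comparing dimensions gives $\mathbb H=\mathbb C$. In particular, $e_x\perp\mathbb C$. Since $\|\zeta\|=1$, Lemma 5 gives $\zeta\perp e_y$ almost surely, so $e_y\perp\mathbb C$. This proves (A5) and (A6).

Finally, $\mathbb EZ=0$ gives $c_x=e_x=\pm u_d$ and $c_y=e_y=\pm v_d$, so $\cos\Delta_\theta=\pm\cos\phi$. ∎

### B.3.2. Technical Lemmas Part 3

**Lemma 7.** *Every probability measure $q$ on $\mathcal E$ satisfies $\iint K\,dq\,dq\ge E_0$, with equality only for $q=\nu$.*

*Proof.* Let
$$U(z)=\int K(z,z')\,d\nu(z')=e^{-b(\|z\|^2+1)/2}M(b\|P_Hz\|).$$
On $\mathbb S_H$ we have $U=E_0$. We claim that $U\ge E_0$ on $\mathcal E$ in case (a) as well.

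Put $r=\|P_Hz\|^2\in[0,1]$. Then $\|z\|^2\le r+t(1-r)$, so
$$\log U(z)\ge\Lambda(r):=-\tfrac b2\left(1+r+t(1-r)\right)+\log M(b\sqrt r).$$
We use the classical product formula $M(s)=\prod_k(1+s^2/j_k^2)$, where $j_k$ are the positive zeros of the Bessel function $J_{m/2-1}$ and $\sum_kj_k^{-2}=1/(2m)$. It shows that $\Lambda$ is concave and that $\log M(b)\le b^2/(2m)$. We have $\Lambda(1)=\log E_0$, and $t+b/m\le1$ gives
$$\Lambda(0)=-\tfrac b2(1+t)\ge-b+\frac{b^2}{2m}\ge\log E_0.$$
The claim follows by concavity.

Finally,
$$\iint K\,dq\,dq=\iint K\,d(q-\nu)\,d(q-\nu)+2\int U\,dq-E_0.$$
The Gaussian kernel has a strictly positive Fourier transform. So the first term on the right is nonnegative, and it vanishes only for $q=\nu$. ∎

## B.4. Details of Theorem 4

Since $P_CR\xi=P_C\xi$, condition (A7) follows from (3). For (A8), we use the coordinates of Sec. B.1.1 and perturb the parameters in (5).

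Fix $0<\delta\le1/2$. For $i\le n$, let
$$\delta_i=-\delta\operatorname{sign}(W_i-w_i),\qquad1-r_i=\frac\lambda{\sigma_i}(1+\delta_i).$$
For $i>n$, keep the choice of $r_i$ made for (6).

Consider $-\frac12\log(1-r_i^2)$ as a function of $\delta_i$. At zero it has value $g(\sigma_i)$ and derivative $-\rho_i/(1+\rho_i)=-b\lambda w_i$. On $[-1/2,1/2]$, its second derivative is
$$\frac{\lambda^2}{2\sigma_i^2}\left[(1-r_i)^{-2}+(1+r_i)^{-2}\right]\le4.$$
Put $X=\sum_{i\le n}|W_i-w_i|$. Since $\sum_iW_i\le1$, inequality (5) gives
$$F-\varepsilon\le-\tfrac12\mathcal L(p)\le F+\gamma-b\lambda\delta X+2n\delta^2.$$
Thus $b\lambda X\le\bar\varepsilon/\delta+2n\delta$. Take $\delta=\min\{1/2,\sqrt{\bar\varepsilon/(2n)}\}$, or let $\delta\to0$ if $\bar\varepsilon=0$. This gives $b\lambda X\le\sqrt{8n\bar\varepsilon}+4\bar\varepsilon$.

Finally, $\sum_{i>n}W_i\le1-\sum_{i\le n}W_i\le X$. Hence $\sum_i|W_i-w_i|\le2X$, which proves (A8). ∎
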